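# The sample complexity of single-particle cryo-electron microscopy under sparsity in an arbitrary basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-particle cryo-electron microscopy (cryo-EM), the second moment of the images can be estimated from $n=\omega(\sigma^4)$ observations, where $\sigma^2$ is the noise variance. For uniformly distributed orientations, it leaves one unknown orthogonal matrix per angular frequency. Bendory and Edidin showed that sparsity in a *generic* basis removes this ambiguity, and asked for a result that applies to wavelets, or even to all bases.

We prove such a result for structures on a Cartesian voxel grid. Let $\kappa$ be the number of independent quantities in the bandlimited second moment. For every basis of the voxel space and every $K<\kappa$, each $K$-sparse structure is determined up to sign, for an explicit center of rotation and almost every choice of Fourier shells. Alternatively, the shells can be explicit and the center generic. The threshold is optimal to within one coefficient, and it holds for every semi-algebraic prior. Consequently, the sample complexity is $n=\omega(\sigma^4)$ for all discrete wavelet bases. With a constant amount of oversampling, no sparsity is needed and the structure is found by solving a linear system.

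## 1. Introduction

We consider the estimation of a molecular structure $f$ from $n$ independent observations
$$y=T(g\cdot f)+\varepsilon ,\tag{1.1}$$
where $g$ is a uniformly distributed element of $\mathrm{SO}(3)$, $T$ is the tomographic projection, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. As in [8], the Fourier transform of the structure is sampled on $R$ spherical shells and bandlimited to degree $L$ on each. Thus $f$ lies in the representation $V=\bigoplus_{\ell=0}^L V_\ell^{\oplus R}$, of dimension $N=R(L+1)^2$. We write $f$ as a tuple of real $(2\ell+1)\times R$ matrices $A_\ell$.

**Sample complexity.** As $\sigma\to\infty$, the number of observations must grow faster than $\sigma^{2d}$, where $d$ is the number of moments needed to identify the structure [1, 6]. Three moments suffice for a generic structure under suitable assumptions on the shells [5]. Two do not, because the second moment provides only the Gram matrices $B_\ell=A_\ell^TA_\ell$ [8, 15]. A prior that singles out $f$ among all structures with these Gram matrices lowers the sample complexity from $\omega(\sigma^6)$ to $\omega(\sigma^4)$.

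**Generic priors.** Bendory and Edidin [8] proved that a generic $K$-sparse structure is identifiable from the second moment if the sparsifying basis is generic. For $R=2L+1$, their bound is $K\lessapprox N/3$. Bendory, Dym, Edidin and Suresh [7] extended this to generic linear translates of semi-algebraic sets. They also improved the bound to $K<\kappa$, where $\kappa$ is the dimension of the set of tuples $(B_\ell)$; for $R=2L+1$ one has $\kappa\approx 2N/3$. Stability was studied in [2].

These theorems move the prior by a generic transformation with about $N^2$ parameters, so they say nothing about any particular basis. However, the evidence that molecules are sparse concerns wavelet expansions of voxel arrays [8, Figure 3], and the reconstruction algorithm of [9] also uses wavelets. Section 6 of [8] therefore poses the problem of treating specific bases and, if possible, all bases. The guarantees that we know for a concrete sparse model concern sums of point masses [9, 12]. They use the second moment at infinite resolution, or at a resolution that is not quantified.

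Arbitrary algebraic priors can be handled when each scalar measurement has its own generic parameter [3, 13]. Cryo-EM offers no such freedom. Its measurements number about $L^2R$, and they are all fixed once the $R$ radii and the center of rotation are given.

**Main contribution: recovery in every basis.** We show that these few parameters are enough.

**Theorem 1.1 (informal).** *Consider structures on an $m\times m\times m$ voxel grid, with $R\ge128$, $m\le 2R$ and $L\le4R$. Choose any basis of the voxel space and any $K$-sparse structure, with $K<\kappa$. Then the second moment determines this structure, up to sign, among all $K$-sparse structures. This holds for an explicit center and almost all radii, and also for explicit radii and almost every center.*

Nothing is assumed about the basis, the support or the coefficients. The precise statement, Theorem 3.2, applies to every semi-algebraic prior, such as the range of a ReLU network with given weights. Recovery fails for $K>\kappa$.

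Theorem 1.1 cannot be obtained by checking that wavelets behave like generic bases, because they do not. In Section 2.3 we show that on a centered grid the second moment has a 14-dimensional group of ambiguities at every resolution. We also show that, wherever the center is placed, it fails to be injective on Haar-sparse structures once $K$ reaches order $LR$. For generic bases, injectivity persists up to order $L^2R$ when $R\ge 2L+1$.

**Implications to cryo-EM.** In every basis, $n=\omega(\sigma^4)$ observations suffice when $K<\kappa$, and they are necessary when $K>R$. If $\kappa>m^3$, the voxel grid alone is a sufficient prior. This is an analogue, for Kam's method, of the oversampling principle in phase retrieval [14]. We also treat recovery from the diagonals of the matrices $B_\ell$, a second problem raised in [8].

**Organization of the paper.** Section 2 sets up the model and describes the two obstructions. Section 3 states and proves the main theorem. Section 4 derives its consequences for cryo-EM, Section 5 treats the diagonals, and Section 6 lists limitations and open problems. Appendix A checks an elementary inequality.

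## 2. The second moment and symmetries

### 2.1. The second moment of a voxel array

Let $\Lambda=\{1,\dots,m\}^3$. A structure is an array $x\in\mathbb R^\Lambda$, which rotates about a known center $t\in\mathbb R^3$. Writing $\iota=\sqrt{-1}$, its Fourier transform is
$$f_x(\xi)=\sum_{v\in\Lambda}x_v\,e^{-\iota\,\xi\cdot(v-t)} .$$
For $|\xi|\le\pi$, this is the transform of the sinc interpolant of the array. Replacing the voxels by radial blobs only rescales each shell, so our results also apply to that model when the scale factors are non-zero.

We sample $f_x$ on spheres of radii $r=(r_1,\dots,r_R)$, and call $(t,r)$ the *design*. Put $\rho_v=|v-t|$ and $\omega_v=(v-t)/\rho_v$. Let $Y_\ell(\omega)\in\mathbb R^{2\ell+1}$ be the vector of real orthonormal spherical harmonics, and let $j_\ell$ be the spherical Bessel function. By the plane wave expansion, the degree $\ell$ coefficients of $f_x$ on the $i$-th shell are $4\pi(-\iota)^\ell$ times
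$$\sum_{v\in\Lambda}x_v\,j_\ell(r_i\rho_v)\,Y_\ell(\omega_v).\tag{2.1}$$
A term with $v=t$ is defined by continuity. Let $A_\ell(x)$ be the $(2\ell+1)\times R$ matrix with columns (2.1). By [8, Lemma 4.1], the second moment of (1.1) is linearly equivalent to
$$B(x)=\big(B_\ell(x)\big)_{\ell=0}^L,\qquad B_\ell(x)=A_\ell(x)^TA_\ell(x).$$

### 2.2. The group of ambiguities

We have $B(x')=B(x)$ exactly when $A_\ell(x')=U_\ell A_\ell(x)$ for some matrices $U_\ell\in O(2\ell+1)$. For bandlimit $k$ and $s$ shells, put $d_\ell=\min(2\ell+1,s)$ and
$$\kappa(k,s)=\sum_{\ell=0}^k\Big(d_\ell s-\frac{d_\ell(d_\ell-1)}2\Big),\qquad 
\lambda(k,s)=\sum_{\ell=0}^k(2\ell+1)(s-d_\ell).$$
Then $\lambda(k,s)\le\kappa(k,s)$, and $\kappa(k,s)$ is the dimension of the set of tuples of Gram matrices. For any tuple $(A_\ell)_{\ell\le k}$ of matrices with $s$ columns,
$$\operatorname{codim}\{(U_\ell A_\ell):U_\ell\text{ skew-symmetric}\}\ge\kappa(k,s),\qquad
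\operatorname{codim}\{(U_\ell A_\ell):U_\ell\text{ arbitrary}\}\ge\lambda(k,s).\tag{2.2}$$
Both bounds follow from $\operatorname{rank}A_\ell\le d_\ell$, and both are equalities when all the ranks are maximal.

We abbreviate $\kappa=\kappa(L,R)$ and $\lambda=\lambda(L,R)$. These are the thresholds of [7, Corollary 3.1] and [8, Theorem 3.1], respectively.

### 2.3. Examples

The next two examples show what form a theorem for all bases can take.

**Example 2.1 (the center cannot be arbitrary).** Let $t$ be the center of the cube $\Lambda$, and let $\Gamma\subset O(3)$ be the symmetry group of the cube, of order 48. For $\gamma\in\Gamma$ we have $A_\ell(\gamma x)=D_\ell(\gamma)A_\ell(x)$, where $D_\ell$ is an orthogonal representation. Extend $D_\ell$ and the involution $\gamma^*=\gamma^{-1}$ linearly to the group algebra $\mathbb R[\Gamma]$. If $u^*u=1$, then $D_\ell(u)$ is orthogonal. Hence $B(ux)=B(x)$, for every $L$ and all radii.

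Exactly 20 elements of $\Gamma$ satisfy $\gamma^2=1$, so the group of such $u$ has dimension $(48-20)/2=14$. For $m\ge6$ some voxel has trivial stabilizer, and then $u\mapsto ux$ is injective for generic $x$.

For instance, if $\gamma$ has order three, then $x$ and $\frac13(2\gamma x+2\gamma^2x-x)$ have the same second moment. In the voxel basis, recovery therefore fails already for $K=3$.

**Example 2.2 (the exceptional designs must depend on the structure).** Fix any design with $t\notin\Lambda$. Suppose that a basis contains a vector $\psi$ supported on $b$ voxels, and that $b(L+1)R+2\le K\le m^3$. The span of $K-1$ other basis vectors contains a non-zero solution $w$ of the $b(L+1)R$ linear equations
$$Y_\ell(\omega_v)^TA_\ell(w)=0,\qquad v\in\operatorname{supp}\psi,\quad 0\le\ell\le L.$$
Then $A_\ell(\psi)^TA_\ell(w)=0$ for all $\ell$. Hence the $K$-sparse arrays $w+\psi$ and $w-\psi$ have the same second moment. For the Haar basis one can take $b=8$. By contrast, a generic basis admits no such pair when $2K<\kappa$ [7].

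## 3. Retrieving the orthogonal matrices under an arbitrary prior

### 3.1. Conditions for recovery

**Definition 3.1.** We fix a family of designs, parametrized by a set $\Omega$, of either of the following two kinds.

* **(I)** The center $t$ is fixed and its coordinates are algebraically independent over $\mathbb Q$. The radii range over $\Omega=(0,\infty)^R$.
* **(II)** The radii are fixed transcendental numbers that are linearly independent over $\mathbb Q$. The center ranges over $\Omega=\mathbb R^3\setminus\Lambda$.

"Almost every design" refers to Lebesgue measure on $\Omega$.

By the Lindemann–Weierstrass theorem, in (I) one can take $t=t_0+q\,(e,e^{\sqrt2},e^{\sqrt3})$, with $t_0\in\mathbb Q^3$ and $q\in\mathbb Q\setminus\{0\}$. In (II) one can take $r_i=q_i\pi^i$, with positive rationals $q_i$. These choices approximate any prescribed center or radii.

**Theorem 3.2.** *Assume that*
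$$R\ge128,\qquad m\le2R,\qquad L\le4R.\tag{3.1}$$
*Let $\mathcal M\subset\mathbb R^\Lambda$ be any semi-algebraic set of dimension at most $K$, and let $x\in\mathbb R^\Lambda$ be any array. For almost every design, the following hold for all $x'\in\mathcal M$.*

1. *If $K<\kappa$ and $B(x')=B(x)$, then $x'=\pm x$.*
2. *If $K<\kappa$ and $A_\ell(x')=U_\ell A_\ell(x)$ for all $\ell$, with skew-symmetric matrices $U_\ell$, then $x'=0$.*
3. *If $K<\lambda$ and $A_\ell(x')=U_\ell A_\ell(x)$ for all $\ell$, with arbitrary matrices $U_\ell$, then $x'\in\mathbb Rx$.*

Part 1 is the uniqueness statement. Part 2 will give stability, and part 3 will give an algorithm.

**Remark 3.3 (optimality).** The map $B$ takes values in a semi-algebraic set of dimension $\kappa$. If $\mathcal M$ is a linear space of larger dimension, then for every design almost every $x\in\mathcal M$ lies in an infinite fiber of $B|_{\mathcal M}$. Only the case $K=\kappa$ is left undecided.

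Condition (3.1) includes realistic sizes. For example, $m=256$, $R=128$ and $L=400$ give $\kappa=3{,}133{,}856$.

#### 3.1.1. Strategy and remarks on the proof

Formula (2.1) is algebraic except for the phases $e^{\iota r_i\rho_v}$. There is one phase for each voxel and each shell. As functions of the design they are algebraically independent, so we may treat them as free variables.

Suppose that a false solution $x'$ exists for an open set of phases. Differentiating the equations shows that their Jacobian is rank deficient on some shell. This forces $x'$ into a low-dimensional set that depends only on $x$ and on the phases of that one shell. We discard the shell and regard this set as a *new prior* for the remaining shells. Its dimension is small enough for the argument to be repeated at about half the bandlimit. After $O(\log L)$ steps we reach bandlimit zero, where rank deficiency means that $x'=\pm x$.

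The induction requires the theorem to be stated for all semi-algebraic priors, even if one is interested only in sparsity. We freely use the Tarski–Seidenberg theorem, semi-algebraic choice, generic smoothness of semi-algebraic maps, and the basic properties of dimension [10, 11].

### 3.2. Proof of Theorem 3.2

#### 3.2.1. Freeing the phases

We have $j_\ell(z)=\operatorname{Re}(\eta_\ell(z)e^{\iota z})$ for $z>0$, where [16, §10.49]
$$\eta_\ell(z)=\frac{(-\iota)^{\ell+1}}{z}\sum_{a=0}^{\ell}\frac{(\ell+a)!}{a!\,(\ell-a)!}\Big(\frac{\iota}{2z}\Big)^a .\tag{3.2}$$
Let $W_k=\bigoplus_{\ell=0}^k\mathbb R^{2\ell+1}$, which has dimension $(k+1)^2$. Let $\mathbb T=(S^1)^\Lambda$, regarded as a real algebraic set through the cosines and sines of its angles. For $\theta_i=(\theta_{v,i})_v\in\mathbb T$, define a linear map $\Phi_i(\theta_i):\mathbb R^\Lambda\to W_L$ by
$$\Phi_i(\theta_i)x=\sum_v x_v\,\varphi_{v,i},\qquad 
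\varphi_{v,i}=\Big(\operatorname{Re}\big(\eta_\ell(r_i\rho_v)e^{\iota\theta_{v,i}}\big)\,Y_\ell(\omega_v)\Big)_{\ell=0}^L .$$
It is jointly semi-algebraic in the design and in $\theta_i$. At the *true phases* $\vartheta_{v,i}=r_i\rho_v$, the vector $\Phi_i(\vartheta_i)x$ consists of the $i$-th columns of the matrices $A_\ell(x)$.

Call a design *regular* if, for each $i$, the four numbers $t_1,t_2,t_3,r_i$ are algebraically independent over $\mathbb Q$. Regular designs are dense in $\Omega$ in both cases of Definition 3.1.

**Lemma 3.4.** *Let $\Sigma\subset\Omega\times\mathbb T^R$ be a semi-algebraic set whose fiber over every regular design has empty interior. Then $(\delta,\vartheta(\delta))\notin\Sigma$ for almost every $\delta\in\Omega$.*

*Proof.* The set $\Sigma$ has empty interior, so its Zariski closure has smaller dimension than $\Omega\times\mathbb T^R$. Hence $\Sigma$ lies in the zero set of a finite sum $\sum_\alpha c_\alpha(\delta)e^{\iota\alpha\cdot\theta}$, where the $\alpha$ are distinct integer vectors and the $c_\alpha$ are non-zero polynomials. Put
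$$h_\alpha=\alpha\cdot\vartheta=\sum_{v,i}\alpha_{v,i}\,r_i\rho_v .$$
The function $\sum_\alpha c_\alpha e^{\iota h_\alpha}$ is real-analytic on the connected set $\Omega$. It suffices to show that it is not identically zero.

We first check that $h_\alpha$ is non-constant for $\alpha\ne0$. As a function of $t$, a combination $\sum_v a_v\rho_v$ is not differentiable at any voxel with $a_v\neq0$, so it is constant only if all $a_v$ vanish. In case (II) we apply this with $a_v=\sum_i\alpha_{v,i}r_i$.

In case (I), $h_\alpha$ is linear in $r$, and we need the numbers $\rho_v$ to be linearly independent over $\mathbb Q$. Suppose that $\sum_va_v\rho_v=0$ with integers $a_v$. The product of $\sum_v\pm a_v\rho_v$ over all choices of signs is an integer polynomial in $t$. It vanishes at our center, and hence identically. By analyticity one of its factors vanishes identically, so all $a_v$ are zero.

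The rest is the classical differential argument for independence of exponentials; see [4] for a much more general result. Let $\mathbb F$ be the field of functions generated over $\mathbb C$ by the coordinates of $\Omega$ and the $r_i\rho_v$. It is closed under partial differentiation. If the $e^{\iota h_\alpha}$ were linearly dependent over $\mathbb F$, we could take a shortest relation and divide it by one of its terms. Differentiation would then give shorter relations, so every term would be constant. Thus $e^{\iota h_\alpha}\in\mathbb F$ for some $\alpha\ne0$.

Both $h_\alpha$ and $\cos h_\alpha$ would then be semi-algebraic on some ball. Restricting to a segment on which $h_\alpha$ is strictly monotone, we would conclude that the cosine is semi-algebraic on an interval. This is false. ∎

#### 3.2.2. General position of the voxels

The grid is far from a generic point configuration. The following bound controls how degenerate it looks from the center.

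**Lemma 3.5.** *Let $t$ have algebraically independent coordinates, and let $Z\subset\Lambda$. If a non-zero homogeneous polynomial of degree $d$ vanishes on $Z-t$, then $|Z|\le d(m+d-1)$.*

*Proof.* The hypothesis says that certain minors of the matrix $((v-t)^\beta)_{v\in Z,\,|\beta|=d}$ vanish. They are integer polynomials in $t$, so they vanish identically. Therefore, for *every* $\tau\in\mathbb R^3$, some non-zero form of degree $d$ vanishes on $Z-\tau$.

Fix $\epsilon>0$ and use the linear coordinates $(X,Y,w_3)=(w_1+\epsilon w_3,\;w_2+mw_1,\;w_3)$ on $\mathbb R^3$. Let $\tau$ have coordinates $(0,0,-a)$, with $a>0$. Dehomogenizing gives a non-zero polynomial in $X,Y$, of degree at most $d$, that vanishes at the points
$$\frac{a}{a+v_3}\,\big(v_1+\epsilon v_3,\ v_2+mv_1\big),\qquad v\in Z.$$
Normalize its coefficients and pass to convergent subsequences, first as $a\to\infty$ and then as $\epsilon\to0$. Let $G\ne0$ be the limit.

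For $c\in\{1,\dots,m\}^2$, let $\mu_c$ be the number of $v\in Z$ with $(v_1,v_2)=c$, and put $Y_c=c_2+mc_1$. The numbers $Y_c$ are distinct. As $\epsilon\to0$, there are $\mu_c$ distinct zeros on the line $Y=Y_c$ that converge to $(c_1,Y_c)$. Hence
$$(X-c_1)^{\mu_c}\ \text{ divides }\ G(X,Y_c).\tag{3.3}$$

Factor $G$ into irreducibles over $\mathbb C$. A factor that depends only on $Y$ is linear and vanishes on at most one of the lines $Y=Y_c$. We charge the corresponding $\mu_c\le m$ voxels to that factor.

Let $P$ be any other factor, of degree $e$. Then $P(X,Y_c)$ is not identically zero; let $\nu_c$ be its order of vanishing at $c_1$. By the Schwartz–Zippel bound, applied to $P(c_1,c_2+mc_1)$, at most $em$ of the $\nu_c$ are positive. The polynomials $P$ and $\partial_XP$ are coprime, and their intersection multiplicity at $(c_1,Y_c)$ is at least $\nu_c-1$. Bézout's theorem gives
$$\sum_c\nu_c\le em+e(e-1).$$
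By (3.3), each $\mu_c$ that has not been charged is at most the sum of the $\nu_c$ over these factors, counted with multiplicity. Thus every factor of degree $e$ accounts for at most $e(m+d-1)$ voxels, and the degrees sum to at most $d$. ∎

Let $y_{v,i}=\partial\varphi_{v,i}/\partial\theta_{v,i}$. We use the same symbol for the projection of this vector to any $W_k$. Put
$$z(k)=k(m+k-1)+\tfrac12k(k+1).$$

**Lemma 3.6.** *Fix a regular design and a shell $i$. For $\theta_i$ in a dense open semi-algebraic subset of $\mathbb T$, the following hold for all $0\le k\le L$.*

* *(G1) Any $z(k)+1$ of the vectors $y_{v,i}$ span $W_k$.*
* *(G2) Any $2k+1$ or fewer of them are linearly independent in $W_k$.*

*Proof.* These are finitely many lower bounds on the ranks of matrices whose entries are trigonometric polynomials in $\theta_i$. It suffices to attain each bound at one value of $\theta_i$.

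Fix $k$ and $Z\subset\Lambda$. Consider the matrix with columns $r_i\rho_v\,y_{v,i}\in W_k$ for $v\in Z$, at angles $\theta_{v,i}\in\{0,\pi/2\}$. Its rank is unchanged if we replace each $Y_\ell$ by a basis of harmonic polynomials with rational coefficients. By (3.2), its entries are then polynomials in $1/r_i$ with coefficients algebraic over $\mathbb Q(t)$. Since $r_i$ is transcendental over $\mathbb Q(t)$, the rank is at least that of the matrix of constant terms. The latter has columns
$$\big(\cos(\theta_{v,i}-\ell\pi/2)\,Y_\ell(\omega_v)\big)_{\ell=0}^k .$$
The angle $0$ retains only the even degrees and the angle $\pi/2$ only the odd degrees, with signs that depend only on $\ell$.

On the sphere, the harmonics of degrees $k,k-2,\dots$ span the forms of degree $k$, and those of degrees $k-1,k-3,\dots$ span the forms of degree $k-1$. Write $\operatorname{rk}_d(S)$ for the rank of evaluation of forms of degree $d$ on $S-t$, with $\operatorname{rk}_{-1}=0$. For any partition $Z=Z'\sqcup Z''$, we can therefore choose the angles so that the rank is at least
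$$\operatorname{rk}_{k-1}(Z')+\operatorname{rk}_k(Z'').$$

If $|Z|>z(k)$, Lemma 3.5 provides a subset $Z'$ of size $k(k+1)/2$ on which $\operatorname{rk}_{k-1}$ is full. Its complement has more than $k(m+k-1)$ points, so $\operatorname{rk}_k(Z'')$ is full as well. This proves (G1).

For (G2), take $|Z'|\le k$ and $|Z''|\le k+1$. The lines joining $t$ to the voxels are distinct, and up to $d+1$ distinct projective points impose independent conditions on forms of degree $d$. Hence the rank is $|Z|$. ∎

#### 3.2.3. The descent

Fix a regular design and the array $x$. We treat the three parts of the theorem together, along with a fourth case that is needed in Section 5. In each case we consider block diagonal operators $U_i=(U_{\ell,i})_\ell$ on $W_L$, one for each shell, subject to the following constraints.

| Case | Constraint on the blocks $U_{\ell,i}$ | Trivial solutions | $c(k,s)$ |
|---|---|---|---|
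| 1 | orthogonal, independent of $i$ | $\pm x$ | $\kappa(k,s)$ |
| 2 | skew-symmetric, independent of $i$ | $0$ | $\kappa(k,s)$ |
| 3 | arbitrary, independent of $i$ | $\mathbb Rx$ | $\lambda(k,s)$ |
| 4 | orthogonal, allowed to depend on $i$ | $\pm x$ | $s(k+1)$ |

In every case, the trivial solutions are exactly the multiples of $x$ by the permitted values of the scalar $U_{0,i}$.

Let $I$ be a set of shells and let $\theta\in\mathbb T^I$. A *false solution* at $\theta$ is an array $x'$ that is not a trivial solution and satisfies
$$\Phi_i(\theta_i)x'=U_i\,\Phi_i(\theta_i)x\qquad(i\in I)\tag{3.4}$$
for some permitted operators $U_i$. Let $\mathcal P(K,s)$ be the following statement:

> For every set $I$ of $s$ shells and every semi-algebraic set $\mathcal M\subset\mathbb R^\Lambda$ of dimension at most $K$, the set of $\theta\in\mathbb T^I$ at which $\mathcal M$ contains a false solution has empty interior.

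Finally, put
$$F(k)=2(k+1)^2-1+z(k)=km+\tfrac72k(k+1)+1 .$$

**Proposition 3.7.** *Let $0\le k\le L$ and $2\le s\le R$.*

* *(a) If $K<c(0,s)$, then $\mathcal P(K,s)$ holds.*
* *(b) If $K<c(k,s)$, then $\mathcal P(F(k),s-1)$ implies $\mathcal P(K,s)$.*
* *(c) If $K<c(k,s)-sk^2$, then $\mathcal P(2k^2+6k+1,\,s-1)$ implies $\mathcal P(K,s)$.*

*Proof.* Suppose that $\mathcal P(K,s)$ fails for $I$ and $\mathcal M$. By semi-algebraic choice and generic smoothness, there is a non-empty open semi-algebraic set $O\subset\mathbb T^I$ on which we can choose false solutions $x'(\theta)\in\mathcal M$ and operators $U_i(\theta)$ as semi-algebraic $C^1$ functions. After shrinking $O$, we may assume that (G1) and (G2) hold on every shell in $I$.

Project (3.4) to $W_k$, taking $k=0$ for part (a), and write $a_i\in W_k$ for the projection of $\Phi_i(\theta_i)x$. Differentiating at a point of $O$ in a direction $\dot\theta$ gives the following identity in $W_k$:
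$$\Phi_i(\theta_i)\dot x'-\dot U_ia_i=\sum_v\dot\theta_{v,i}\,(x_vU_i-x'_v)\,y_{v,i}\qquad(i\in I).\tag{3.5}$$
As $\dot\theta$ varies, the right-hand sides fill $\bigoplus_{i\in I}E_i$, where
$$E_i=\operatorname{span}\{(x_vU_i-x'_v)\,y_{v,i}:v\in\Lambda\}\subset W_k .$$

On the left, $\dot x'$ ranges over a space of dimension at most $K$. The tuples $(\dot U_ia_i)_{i\in I}$ lie in a subspace of $W_k^I$ of codimension at least $c(k,s)$. In cases 2 and 3 this is (2.2). In case 1 it follows from (2.2) because $\dot Ua=(\dot UU^T)(Ua)$ and $\dot UU^T$ is skew-symmetric. In case 4 the same identity gives codimension at least one in each of the $s(k+1)$ blocks. Therefore, at every point of $O$,
$$\sum_{i\in I}\operatorname{codim}E_i\ \ge\ c(k,s)-K .\tag{3.6}$$

*Part (a).* Here $\dim W_0=1$, so (3.6) gives $E_i=0$ for some $i$. All the $y_{v,i}$ are non-zero by (G2). Thus $x'=U_{0,i}x$ is a trivial solution, which is a contradiction.

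*Parts (b) and (c).* Put $\zeta=z(k)$ in (b) and $\zeta=2k$ in (c). We claim that for every $\theta\in O$ there are a shell $i$ and a unit vector $p\in E_i^\perp$ that is orthogonal to at most $\zeta$ of the vectors $y_{v,i}$.

In (b), some $E_i$ is a proper subspace by (3.6), and any unit vector in $E_i^\perp$ works by (G1). In (c), some $E_i$ has codimension greater than $k^2$, so $\dim E_i\le2k$. By (G2) it contains at most $2k$ of the $y_{v,i}$, and a generic unit vector in $E_i^\perp$ is orthogonal to none of the others. This proves the claim.

With $q=U_i^Tp$, the condition $p\in E_i^\perp$ reads
$$x'_v\,\langle p,y_{v,i}\rangle=x_v\,\langle q,y_{v,i}\rangle\qquad(v\in\Lambda).\tag{3.7}$$
Let $\mathcal M_i(\theta_i)$ be the set of all arrays $x'$ that satisfy (3.7) for some $q\in W_k$ and some unit vector $p\in W_k$ orthogonal to at most $\zeta$ of the $y_{v,i}$. This set is semi-algebraic and does not involve the phases of the other shells. A pair $(p,q)$ determines all but at most $\zeta$ entries of $x'$. Hence
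$$\dim\mathcal M_i(\theta_i)\le 2(k+1)^2-1+\zeta .$$
This bound equals $F(k)$ in (b) and $2k^2+6k+1$ in (c).

By the claim, the semi-algebraic sets $\{\theta\in O:x'(\theta)\in\mathcal M_i(\theta_i)\}$, for $i\in I$, cover $O$. One of them therefore contains a product of non-empty open sets $O'\times O''\subset\mathbb T\times\mathbb T^{I\setminus\{i\}}$. Fix $\theta_i\in O'$. The prior $\mathcal M_i(\theta_i)$ is now fixed, and it contains a false solution for the shells $I\setminus\{i\}$ at every point of $O''$. This contradicts the assumed statement for $s-1$ shells. ∎

#### 3.2.4. Conclusion of the proof

We show that $\mathcal P(K,R)$ holds in cases 1–3 whenever $K<c(L,R)$. In case 3 we may assume that $L\le R/2$, since higher degrees contribute nothing to $\lambda$. In all three cases $c(0,s)\ge s-1$, and for $s\ge 2k+1$,
$$c(k,s)-sk^2\ \ge\ (2k+1)s-\sum_{\ell=0}^k(2\ell+1)^2 .\tag{3.8}$$
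For $k=1,2,3$, the right-hand side is $3s-10$, $5s-35$ and $7s-84$, respectively.

If $L=0$, apply Proposition 3.7(a).

If $L\in\{1,2\}$, part (b) reduces the problem to $\mathcal P(F(L),R-1)$. We have $F(1)\le2R+8<3R-13$ and $F(2)\le4R+22<5R-40$. By (3.8), part (c) with $k=L$ reduces the problem to a prior of dimension at most 21 and $R-2$ shells. Part (a) then applies.

If $L\ge3$, put $k_0=L$ and $k_{j+1}=\lfloor k_j/2\rfloor+1$, stopping at $k_h=2$. Since $k_{j+1}-2=\lfloor(k_j-2)/2\rfloor$, we have $h\le3+\log_2R$. We apply part (b) with $k=k_0,\dots,k_h$, then part (c) with $k=3$, and finally part (a).

These steps discard $h+2\le5+\log_2R\le R/10$ shells, so $s\ge0.9R$ throughout. Their hypotheses hold for the following reasons.

* The first step requires $K<c(L,R)$, which is our assumption.
* The next $h$ steps require $F(k_j)<c(k_{j+1},s)$, which is Lemma A.1.
* Part (c) applies because $F(2)\le4R+22<7s-84$. It leaves a prior of dimension at most 37.
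* Part (a) applies because $37<s-1$.

Thus $\mathcal P(K,R)$ holds for every regular design. Let $\Sigma\subset\Omega\times\mathbb T^R$ be the semi-algebraic set of designs and phases at which $\mathcal M$ contains a false solution. By Lemma 3.4, for almost every design there is no false solution at the true phases. This proves Theorem 3.2. ∎

## 4. Application to cryo-EM

Throughout this section we assume (3.1).

### 4.1. Recovery of sparse structures from the second moment

**Theorem 4.1.** *Fix any basis of $\mathbb R^\Lambda$, or any finite dictionary, and let $K<\kappa$.*

1. *Each $K$-sparse array is, for almost every design, determined up to sign by its second moment among all $K$-sparse arrays.*
2. *For almost every design and every support of size at most $K$, the same holds for a generic array with that support.*

*Proof.* The $K$-sparse arrays form a finite union of subspaces of dimension at most $K$, so the first statement is a case of Theorem 3.2(1).

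Fix one of these subspaces. The pairs $(\delta,x)$ for which recovery fails form a Borel set, since it is the preimage of a semi-algebraic set under the continuous map $(\delta,x)\mapsto(\delta,\vartheta(\delta),x)$. By Fubini's theorem, for almost every design the exceptional arrays have measure zero in the subspace. For a fixed design they form a semi-algebraic set, so they lie in a proper algebraic subset. There are finitely many supports, and the second statement follows. ∎

### 4.2. Sample complexity

Fix a basis, and let $\mathcal M$ be the set of $K$-sparse arrays. An observation (1.1) is the finite vector of angular Fourier coefficients on the $R$ circles. The debiased empirical second moment gives an unbiased estimate $\widehat B$ of $B(x)$. Since $\widehat B$ is an average of $n$ independent quadratic polynomials in the observations,
$$\mathbb E\|\widehat B-B(x)\|^2=O(\sigma^4/n)\qquad(\sigma\ge1).$$
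Let $\widehat x$ minimize $\|B(x')-\widehat B\|$ over $x'\in\mathcal M$, and write $\operatorname{dist}(x',x)=\min_\pm\|x'\pm x\|$.

**Theorem 4.2.** *Let $K<\kappa$ and $x\in\mathcal M$. For almost every design, the following hold.*

1. *If $\sigma\to\infty$ and $n=\omega(\sigma^4)$, then $\operatorname{dist}(\widehat x,x)\to0$ in probability.*
2. *If $x$ has more than $z(L)$ non-zero voxels, then $\mathbb E\operatorname{dist}(\widehat x,x)^2\le C\sigma^4/n$ for all $\sigma\ge1$, with $C$ independent of $n$ and $\sigma$.*
3. *If $R<K\le m^3$, there is an array $x'\in\mathcal M$, different from $\pm x$, that no test can distinguish consistently from $x$ when $\sigma\to\infty$ and $n=O(\sigma^4)$.*

*Proof.* By Theorem 3.2(1), applied to the zero array, $B$ does not vanish on $\mathcal M\setminus\{0\}$. Since $\mathcal M$ is a closed cone, $\|B(x')\|\ge c_0\|x'\|^2$ on $\mathcal M$ for some $c_0>0$. Thus $B|_{\mathcal M}$ is proper and the minimizer $\widehat x$ exists. It satisfies
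$$\|B(\widehat x)-B(x)\|\le2\|\widehat B-B(x)\|.\tag{4.1}$$
The fiber of $B|_{\mathcal M}$ through $x$ is $\{\pm x\}$, so properness gives part 1.

For part 2, consider a regular design. By (G1), the map $\theta\mapsto(\Phi_i(\theta_i)x)_i$ from $\mathbb T^R$ to $W_L^R$ is a submersion on a dense open set. The phases at which some block fails to have maximal rank therefore form a set with empty interior. By Lemma 3.4, all the matrices $A_\ell(x)$ have maximal rank for almost every design. At a matrix $A$ of maximal rank, the kernel of the differential of $A\mapsto A^TA$ consists of the matrices $UA$ with $U$ skew-symmetric.

We claim that $\|B(x')-B(x)\|\ge c_1\operatorname{dist}(x',x)$ on $\mathcal M$ for some $c_1>0$. Otherwise the ratio of $\|B(x^{(j)})-B(x)\|$ to $\operatorname{dist}(x^{(j)},x)$ tends to zero along some sequence in $\mathcal M$. The sequence is bounded, by the quadratic growth of $B$. After passing to a subsequence and changing signs, it converges to $x$.

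For large $j$, the support of $x^{(j)}$ in the basis contains that of $x$, so $x^{(j)}-x$ is $K$-sparse. A limit $w$ of the normalized differences is then a unit vector in $\mathcal M$ that is annihilated by the differential of $B$ at $x$. Hence $A_\ell(w)=U_\ell A_\ell(x)$ with skew-symmetric $U_\ell$, contradicting Theorem 3.2(2). The claim and (4.1) prove part 2.

For part 3, the mean of an observation depends only on the $R$ linear functionals $A_0(x)$. The array $x$ lies in a $K$-dimensional subspace of $\mathcal M$, and this subspace contains some $x'\ne\pm x$ with $A_0(x')=A_0(x)$. We use the standard moment bound [1, 6]: if two compactly supported distributions have the same mean, then their convolutions with $\mathcal N(0,\sigma^2I)$ have $\chi^2$-divergence $O(\sigma^{-4})$. The divergence between the laws of $n=O(\sigma^4)$ observations is therefore bounded, which excludes consistent testing. ∎

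### 4.3. Recovery by linear algebra and without sparsity

The proof in [8] replaces an orbit of the ambiguity group by its linear span. For a linear prior, such as a known support or a solvent mask, this idea becomes an algorithm.

**Corollary 4.3.** *Let $\mathcal M\subset\mathbb R^\Lambda$ be any linear subspace of dimension at most $\lambda$, and let $0\neq x\in\mathcal M$. For almost every design, the linear system*
$$x'\in\mathcal M,\qquad A_\ell(x')\,w=0\quad\text{for all }w\in\ker B_\ell(x)\text{ and all }\ell\le L\tag{4.2}$$
*has solution space $\mathbb Rx$. The equation $B(x')=B(x)$ then selects $\pm x$.*

*Proof.* The inclusion $\ker B_\ell(x)\subset\ker A_\ell(x')$ holds exactly when $A_\ell(x')=U_\ell A_\ell(x)$ for some matrix $U_\ell$. Apply Theorem 3.2(3) to the unit sphere of $\mathcal M$, whose dimension is less than $\lambda$. Finally, $B(x)\ne0$ by Theorem 3.2(1), applied to the zero array and the prior $\{x\}$. ∎

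**Corollary 4.4.** *Let $m\ge128$, and let $x\in\mathbb R^\Lambda$ be any non-zero array. For almost every design:*

1. *if $R=m$ and $L=3m$, the second moment determines $x$ up to sign among all arrays;*
2. *if $R=3m$ and $L=m$, the array is recovered up to sign by solving (4.2) with $\mathcal M=\mathbb R^\Lambda$.*

*Proof.* In the first case, the degrees $m\le\ell\le3m$ contribute $(2m+1)m(m+1)/2>m^3$ to $\kappa$. In the second, $\lambda\ge(m+1)^2(m-1)>m^3$. ∎

In both cases $N=O(m^3)$, so the oversampling factor is bounded.

## 5. Recovery from the diagonals

In connection with multi-target detection, Bendory and Edidin [8, Section 6] also ask when a structure is determined by the diagonals of the matrices $B_\ell$. These consist of $R(L+1)$ numbers, so the bound on $K$ below is again optimal to within one.

**Theorem 5.1.** *Assume that $R\ge m+4L+6$, in place of (3.1). Let $\mathcal M\subset\mathbb R^\Lambda$ be any semi-algebraic set of dimension $K<R(L+1)$, and let $x\in\mathcal M$. For almost every design, the diagonals of $B_0(x),\dots,B_L(x)$ determine $x$ in $\mathcal M$ up to sign.*

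*Proof.* Equality of the diagonals is equation (3.4) in case 4, where $c(k,s)=s(k+1)$. Apply Proposition 3.7(b) with $k=L,L-1,\dots,1$, and then part (a). The first step requires $K<R(L+1)$. After the step at bandlimit $k\geq 1$, the number of remaining shells is
$$s=R-L+k-1\ge m+4k+5.$$
Hence $F(k)<sk=c(k-1,s)$, which is the hypothesis of the next step. Thus $\mathcal P(K,R)$ holds for every regular design, and Lemma 3.4 completes the proof. ∎

## 6. Discussion and future work

On a voxel grid, the threshold known for generic priors is attained by every semi-algebraic prior. The only generic parameters that remain are the radii of the shells or the three coordinates of the center. Several questions are left open.

**Conditioning.** The constant in Theorem 4.2(2) depends on the structure, the basis and the design, and our proof gives no bound on it. It may be very large when $K$ is close to $\kappa$. Example 2.1 also suggests a loss of stability as $t$ approaches the center of the grid.

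**Equispaced shells.** Our radii can be arbitrarily close to an arithmetic progression, but exactly equispaced radii are not covered. Their phases are algebraically dependent, so the shells cannot be varied separately.

**Other models.** We assume a known center and uniformly distributed rotations. The wavelet bases that we cover are the discrete ones, acting on voxel arrays. Non-radial interpolation kernels, such as indicator functions of cubes, would require a substitute for (3.2).

**Algorithms.** Corollary 4.3 is constructive for linear priors. When the support is unknown, we do not have an efficient method for computing the estimator of Section 4.2.

## Appendix A. The halving inequality

**Lemma A.1.** *Let $R\ge128$, $m\le2R$, $0.9R\le s\le R$ and $3\le k\le4R$, and put $k'=\lfloor k/2\rfloor+1$. Then $F(k)<\kappa(k',s)$. If $k\le R/2$, then also $F(k)<\lambda(k',s)$.*

*Proof.* Put $u=k'+1$. Then $3\le u\le2R+2$ and $k\le2u-3$, so
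$$F(k)<(4u-6)R+14u^2 .\tag{A.1}$$

Suppose first that $u\le R/3$, which always holds when $k\le R/2$. Then $2k'+1<s$, and
$$\kappa(k',s)\ge\lambda(k',s)=u^2s-\tfrac13u(4u^2-1)\ge u^2\big(s-\tfrac43u\big).$$
By (A.1), it suffices to show that
$$s-\tfrac43u-14\ \ge\ R\,\frac{4u-6}{u^2}.$$
The right-hand side decreases for $u\ge3$. For $u\le11$, it is at most $2R/3$, while the left-hand side is at least $0.9R-29\ge2R/3$. For $12\le u\le R/3$, it is at most $0.3R$, while the left-hand side is at least $0.45R-14\ge0.3R$.

Now suppose that $u>R/3$. Let $\bar d(u)$ be the average of $\min(2\ell+1,s)$ over $0\le\ell<u$; it is non-decreasing in $u$. The $\ell$-th summand of $\kappa(k',s)$ is at least $d_\ell s/2$, so $\kappa(k',s)\ge0.45R\,u\,\bar d(u)$. By (A.1), it suffices to show that
$$\bar d(u)\ge\frac{4R+14u}{0.45R}.$$
For $u\le R$, the right-hand side is at most 40, while $\bar d(u)\ge\bar d(\lceil R/3\rceil)=\lceil R/3\rceil\ge43$. For $R<u\le2R+2$, it is less than 72, while $\bar d(u)\ge\bar d(s)\ge3s/4>86$. ∎
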